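# On the Identifiability of Latent Actions without Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability guarantees for *latent action policy learning* (LAPO) assume a connected set of states. In a video, however, the states are produced by earlier actions, and this can disconnect them. It always does when an exploring expert is observed through stacked frames. We ask whether stability of the learned dynamics can replace connectedness. For models that forget their initial state, it can exactly when there are two actions. For $\lambda$-contractive models and $k$ actions, a nontrivial partition of the actions is always identified. All actions are identified once their separation exceeds $2\lambda\cos\frac{\pi}{2k-2}$ times the largest gap in the data, and this threshold is sharp for every $k$ and $\lambda$. The guarantee extends to a single noisy video. For two actions, the length needed is $\exp\Theta(T\log T)$ in the worst case, where $T=1/(1-\lambda)$ and the diameter is at most polynomial in $T$ relative to the separation.

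## 1 Introduction & background

LAPO [14] learns actions from unlabeled transitions $(x,x')$. An *inverse dynamics model* (IDM) $\hat q(\hat a\mid x,x')$ assigns a discrete code to each transition, and a *forward dynamics model* (FDM) $\hat g(x,\hat a)$ reconstructs $x'$ from it. The codes then serve as targets for imitation, or as the controls of a learned simulator [5]. Both uses require each code to mean the same thing in every state.

Lachapelle [12] proves that an entropy-regularized objective achieves this if, among other conditions, each action is taken on a connected set of states. Schur [15] treats stochastic transitions with several demonstrators. He also uses connectedness to align the labels across states, and otherwise needs labeled data in every component. A related line of work identifies switching systems under Gaussian noise and analytic dynamics [1].

In [12], the distribution of the current state can be chosen freely. In a long video it cannot, because each state is the outcome of the previous action. Whenever that action can be read off the state, the states fall into separate pieces, and the codes can be permuted independently on each piece. This happens as soon as the model sees past frames, as it does in [5, 14]. On the other hand, a video lets us iterate the FDM, and we can ask that its rollouts be stable. *Does stability tie the pieces back together?*

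Part of the answer comes from symbolic dynamics. Hedlund [9] showed that the one-sided shift on two symbols has no automorphism besides the identity and the flip. With three symbols it has many [4, 2]. We show that this dichotomy governs LAPO. The two-action case of Theorem 1 is in substance Hedlund's theorem, and the counterexample in that theorem adapts the classical marker construction. We also borrow Hata's idea [8] of reading the connectivity of an attractor from its first-level pieces. To our knowledge, the link with latent actions and the quantitative results below are new.

**Contributions.** We model the data as a stationary video (Section 2.1), recall the desiderata (Section 2.2), and introduce two classes of stable FDMs (Section 2.3). We then show how connectedness fails (Section 2.4). Section 2.5 gives a necessary and sufficient condition for identifiability in the first class, a sharp threshold in the second, and upper and lower bounds on the length of the video. None of the guarantees needs entropy regularization or a continuous IDM, so they cover vector-quantized encoders.

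## 2 Identifiability analysis of LAPO on stationary video

### 2.1 Data-generating process

Let $\mathcal X\subseteq\mathbb R^d$ be a closed cube with the Euclidean norm, and let $\mathcal A=\{1,\dots,k\}$ with $k\ge2$. A transition is generated by
$$x\sim p,\qquad a\sim\pi(a\mid x),\qquad x'=g(x,a)\in\mathcal X .$$
The distribution $p$ need not have a density. We write $K$ for its support and $g_a:=g(\cdot,a)$. For a word $w=w_1\cdots w_n$ we write $g_w:=g_{w_n}\circ\dots\circ g_{w_1}$.

**Assumption 1 (Continuity and injectivity).** Each $g_a$ is continuous, and $g_a(x)\ne g_{a'}(x)$ for all $x\in K$ and $a\neq a'$.

**Assumption 2 (Stationarity).** The next state $x'$ also has distribution $p$.

**Assumption 3 (Exploration).** $\pi(a\mid x)>0$ for all $x$ and $a$.

The first assumption is taken from [12]. The third strengthens the condition in [12] that the supports of different actions intersect. We assume nothing about the topology of $K$.

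### 2.2 Desiderata

The desiderata of [12] ask that the code be a deterministic function of $(x,a)$, that it not depend on $x$, and that it distinguish the actions. We say that an IDM **identifies the actions** if all three hold, that is, if $\hat a=v(a)$ almost surely for an injective map $v$. For a continuous IDM, this then holds on all of $K\times\mathcal A$.

We also use a weaker notion. The IDM **identifies a partition** $\mathcal P$ of $\mathcal A$ if the block containing $a$ is almost surely a function of $\hat a$.

### 2.3 A LAPO objective with stable dynamics

We keep the objective of [12],
$$\min_{\hat g\in\mathcal G,\ \hat q\in\mathcal Q}\ \mathbb E_{x,x'}\Big[\mathbb E_{\hat q(\hat a\mid x,x')}\|x'-\hat g(x,\hat a)\|^2+\beta H(\hat q(\cdot\mid x,x'))\Big],\tag{1}$$
where $H$ is the entropy, and we allow any $\beta\ge0$. The class $\mathcal Q$ may consist of all continuous IDMs or of all measurable ones.

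Except in Proposition 4, the number of codes is $\hat k=k$. This is the smallest codebook that achieves zero loss (Lemma 5), so the unlabeled data determine it. For $\mathcal G$ we consider two classes.

**Definition 1 (Forgetful FDMs, $\mathcal G_{\rm f}$).** A continuous FDM $\hat g$ is *forgetful* if every $\hat g_b$ maps $K$ into $K$ and the following holds. For each continuous $\phi:K\to\{0,1\}$ there is an $n$ such that $\phi\circ\hat g_w$ is constant on $K$ for every word $w$ of length $n$.

Thus every discrete feature of the state is eventually determined by the actions, wherever the rollout started. This is a weak form of fading memory [3]. For finite $K$, it is the strong synchronization of [2]. For connected $K$ the condition on $\phi$ is empty, so even chaotic dynamics can be forgetful.

**Definition 2 (Contractive FDMs, $\mathcal G_\lambda$).** For $0<\lambda<1$, the class $\mathcal G_\lambda$ consists of the FDMs for which every $\hat g_b:\mathcal X\to\mathcal X$ is $\lambda$-Lipschitz.

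A contractive FDM that preserves $K$ is forgetful, by uniform continuity of $\phi$.

### 2.4 Potential sources of unidentifiability

**Example 1 (Stacked frames).** Take any process satisfying Assumptions 1–3 and use the last two frames as the state. The new support is the union of the graphs of $g_1,\dots,g_k$ over $K$. These are disjoint compact sets, so *injectivity forces connectedness to fail*.

The previous action is now a continuous function of the state. By Lemma 5, the code
$$\hat a_t=a_t-a_{t-1}\pmod k$$
has zero loss and zero entropy, with a continuous IDM and FDM. Under the uniform policy, $\hat a_t$ is independent of $a_t$.

This FDM is not forgetful, since a wrong value of $a_{t-1}$ shifts all later actions. The true FDM, if forgetful, remains so after stacking, because a feature of the stack is a feature of its older frame and of the last action.

**Example 2 (Friction).** Let $g_a(x)=\lambda x+(1-\lambda)a$ on $[0,1]$, with $a\in\{0,1\}$ and $\lambda<1/2$. Then $K$ is a Cantor set, and the code of Example 1 is available without stacking.

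**Example 3 (Four actions).** Write $a_t=(u_t,w_t)\in\mathbb F_2^2$ and stack three frames of a forgetful process. Put
$$\hat u_t=u_t+w_{t-1},\qquad \hat w_t=w_t+u_{t-1}+w_{t-2}.$$
Then $w_t=\hat w_t+\hat u_{t-1}$ and $u_t=\hat u_t+\hat w_{t-1}+\hat u_{t-2}$. After two steps the codes therefore determine the true actions, so the corresponding FDM is forgetful. Yet under the uniform policy, $\hat a_t$ is again independent of $a_t$.

### 2.5 Main identifiability results

The first result determines exactly when forgetting is enough.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $g\in\mathcal G_{\rm f}$. All solutions of Problem (1) over $\mathcal G_{\rm f}$ identify the actions if and only if $k=2$ or $K$ is connected.*

With stacked frames, two actions are therefore identifiable in every forgetful environment, and three are identifiable in none.

Contraction gives more. We need three lengths:

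- The **separation** $\Delta$ is the minimum of $\|g_a(x)-g_{a'}(x)\|$ over $x\in K$ and $a\ne a'$. It is positive.
- The **gap** $\gamma$ is the supremum of $\operatorname{dist}(S,K\setminus S)$ over $\emptyset\ne S\subsetneq K$. It is zero when $K$ is connected.
- The **spread** $D$ is the longest edge in a minimum spanning tree of $g_1(x),\dots,g_k(x)$, minimized over $x\in K$.

Define
$$c_k:=2\cos\frac{\pi}{2k-2},\qquad\text{so that}\quad c_2=0,\quad c_3=\sqrt2,\quad c_4=\sqrt3,\quad c_k\uparrow2 .$$

**Theorem 2.** *Suppose Assumptions 1–3 hold and $g\in\mathcal G_\lambda$. Consider Problem (1) over $\mathcal G_\lambda$.*

1. *There is a partition of $\mathcal A$ with at least two blocks that every solution identifies.*
2. *Every solution identifies the actions if*
$$\Delta>c_k\lambda\gamma .\tag{2}$$
*Moreover $\gamma\le D$, so $\Delta>c_k\lambda D$ suffices.*
3. *Both statements are sharp. Let $k\ge3$, $0<\lambda<1$ and $0<\rho\le c_k\lambda$. There is such a process in $\mathbb R^3$ with $\gamma=1$ and $\Delta=\rho$, and a solution that identifies no partition with three or more blocks. If $\rho\le1$, one can also take $D=1$.*

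The bound $\gamma\le D$ controls the gaps of the whole dataset by the successors of a single state. For evenly spaced actions ($D=\Delta$), the theorem guarantees identifiability exactly when $c_k\lambda<1$. This covers every $\lambda<1$ for two actions, $\lambda<1/\sqrt2$ for three, and $\lambda\le1/2$ for any number.

**Remark 1.** Even for two actions, we cannot allow $\lambda=1$ or a spare code. If $g_a\equiv a\in\{-1,1\}$, then $\hat g_b(x)=bx$ is 1-Lipschitz, has zero loss and is entangled. In Example 2, a third code can duplicate $g_0$ and be used on one half of $K$ only.

We now turn to a single stationary trajectory $x_0,a_0,x_1,\dots,x_N$. Write $T:=1/(1-\lambda)$ for the memory of the dynamics, $R:=\operatorname{diam}K$, and $M:=\Delta-c_k\lambda\gamma$ for the margin in (2).

**Theorem 3.**

1. *Suppose Assumptions 1–3 hold, $g\in\mathcal G_\lambda$, $M>0$ and $\pi(a\mid x)\ge\alpha>0$. Let*
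$$\eta:=\frac{M}{25T},\qquad n:=\lceil T\log(R/\eta)\rceil+1,\qquad N\ge n\big\lceil\alpha^{-n}\log(k^n/\delta)\big\rceil .$$
*We observe frames $y_t\in\mathcal X$ with $\|y_t-x_t\|\le\eta$. With probability at least $1-\delta$, the following holds. Let $\hat g\in\mathcal G_\lambda$ and codes $\hat a_t$ satisfy*
$$\|y_{t+1}-\hat g(y_t,\hat a_t)\|\le2\eta\quad\text{for all }t<N,$$
*as the ground truth does. Then $\hat a_t=v(a_t)$ for all $t<N$, for a single permutation $v$. Moreover, the IDM $\arg\min_b\|x'-\hat g_b(x)\|$ returns $v(a)$ on every transition $(x,g_a(x))$ with $x\in K$.*

2. *For all large $T$, there are two such processes in $\mathbb R^3$, with $k=2$, the uniform policy and $R/M\le T^2$, that have the following property. Take any procedure that outputs an IDM from a noiseless video of length $N\le\exp(T\log T/300)$. For one of the two processes, with probability at least $1/3$, its output has error $\min_v\Pr[\hat a\ne v(a)]\ge1/7$, where $v$ ranges over permutations.*

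Part 1 does not involve the dimension $d$. For fixed $k,\alpha,\delta$ and $R/M\le T^2$, it needs $\exp O(T\log T)$ frames. Part 2 shows that no method improves the order of this exponent, already for two actions.

Finally, something survives for an arbitrary expert, possibly deterministic, and a codebook with spare codes.

**Proposition 4.** *Suppose Assumptions 1 and 2 hold, $p$ is not a point mass, $\hat k\ge k$, and $g\in\mathcal G_\lambda$ with $\lambda<1/\sqrt2$. For every solution over $\mathcal G_\lambda$, some real function of $\hat a$ has correlation at least $1-2\lambda^2$ with some real function of $a$. At $\lambda=1/\sqrt2$, the two can be independent.*

These results concern models that fit the data, and do not say whether gradient descent finds them. They also leave out environments with discrete memory of unbounded duration, where the true FDM is not forgetful.

## References

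[1] C. Balsells-Rodas, Y. Wang, Y. Li. On the identifiability of switching dynamical systems. arXiv:2305.15925.

[2] C. Bleak, P. J. Cameron, F. Olukoya. Automorphisms of shift spaces and the Higman–Thompson groups: the one-sided case. *Discrete Analysis* 2021:15.

[3] S. Boyd, L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32, 1985.

[4] M. Boyle, J. Franks, B. Kitchens. Automorphisms of one-sided subshifts of finite type. *Ergodic Theory Dynam. Systems* 10, 1990.

[5] J. Bruce et al. Genie: Generative interactive environments. *ICML*, 2024.

[6] K. Fan, O. Taussky, J. Todd. Discrete analogs of inequalities of Wirtinger. *Monatsh. Math.* 59, 1955.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[8] M. Hata. On the structure of self-similar sets. *Japan J. Appl. Math.* 2, 1985.

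[9] G. A. Hedlund. Endomorphisms and automorphisms of the shift dynamical system. *Math. Systems Theory* 3, 1969.

[10] J. E. Hutchinson. Fractals and self similarity. *Indiana Univ. Math. J.* 30, 1981.

[11] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.

[12] S. Lachapelle. On the identifiability of latent action policies. arXiv:2510.01337.

[13] J. R. Munkres. *Topology*, 2nd ed. Prentice Hall, 2000.

[14] D. Schmidt, M. Jiang. Learning to act without actions. *ICLR*, 2024.

[15] F. Schur. Identifying latent actions and dynamics from offline data via demonstrator diversity. arXiv:2603.17577.

## Appendix

We use three classical facts.

- **Tietze [13].** A continuous map from a closed subset of $\mathcal X$ to a cube extends continuously to $\mathcal X$.
- **Kirszbraun [11].** A $\lambda$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $\lambda$-Lipschitz extension to the whole space. Projecting onto a cube does not increase the constant.
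- **Hutchinson [10].** For $g\in\mathcal G_\lambda$, exactly one nonempty compact set $K$ satisfies $K=\bigcup_ag_a(K)$. The uniform policy has a unique stationary distribution, and its support is this set.

The lemmas are stated under Assumptions 1–3. By exploration, each $p(\cdot\mid a)$ has support $K$. By stationarity, $p$ is a mixture with positive weights of their images under the continuous maps $g_a$. Hence
$$K=\bigcup_{a}g_a(K).\tag{3}$$

**Lemma 5.** *If $\hat g$ is continuous and $(\hat g,\hat q)$ has zero loss, then $\hat k\ge k$. If $\hat k=k$, there is a locally constant family of permutations $(v_x)_{x\in K}$ with*
$$\hat g(x,v_x(a))=g(x,a)\ \text{ on }K\times\mathcal A,\qquad \hat a=v_x(a)\ \text{ almost surely}.\tag{4}$$
*Conversely, every locally constant family arises from a continuous pair with zero loss.*

*Proof.* The continuous function $x\mapsto\min_b\|g_a(x)-\hat g_b(x)\|$ vanishes $p(\cdot\mid a)$-almost surely, and hence on $K$. So the $k$ distinct points $g_a(x)$ occur among the $\hat k$ points $\hat g_b(x)$. This gives $\hat k\ge k$, and a unique permutation $v_x$ when $\hat k=k$.

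The level sets of $x\mapsto v_x$ are closed and finite in number, so they are also open in $K$. Only the code $v_x(a)$ reconstructs $g_a(x)$, so $\hat a=v_x(a)$ almost surely.

Conversely, define $\hat g$ on $K$ by (4) and extend it continuously. The graphs $\Gamma_b$ of the maps $\hat g_b|_K$ are disjoint and compact. Put
$$\hat q(b\mid x,x')\ \propto\ \prod_{b'\ne b}\operatorname{dist}\big((x,x'),\Gamma_{b'}\big).\tag{5}$$
At most one of the distances vanishes, so the normalizing sum is positive. This IDM is continuous and outputs $b$ on $\Gamma_b$. Both terms of (1) are therefore zero. ∎

In particular, whenever $g\in\mathcal G$, the solutions of (1) are exactly the pairs with zero loss.

For $r\ge0$, let $\Lambda_r$ be the graph on $\mathcal A$ that joins $a$ and $a'$ when $\operatorname{dist}(g_a(K),g_{a'}(K))\le r$. The case $r=0$ of the next lemma is Hata's criterion [8].

**Lemma 6.** *Let $g\in\mathcal G_\lambda$. If $\Lambda_r$ is connected, then $\gamma\le r$. In particular, $\gamma\le D$.*

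*Proof.* Suppose $\gamma>r$. Choose $\emptyset\neq S\subsetneq K$ with $t:=\operatorname{dist}(S,K\setminus S)>\max(r,\lambda\gamma)$.

If some $g_a(K)$ met both $S$ and $K\setminus S$, the two preimages would split $K$ into sets at distance at least $t/\lambda>\gamma$. This is impossible, so each $g_a(K)$ lies on one side. By (3) both sides occur. No edge of $\Lambda_r$ joins them, since $t>r$. Thus $\Lambda_r$ is disconnected.

The spanning tree in the definition of $D$ shows that $\Lambda_D$ is connected, which gives the last claim. ∎

The following is a form of the discrete Wirtinger inequality [6].

**Lemma 7.** *Let $m\ge2$ and let $z_j\in\mathbb R^d$ be indexed by $\mathbb Z/2m$. Then*
$$\sum_j\|z_{j+2}-z_j\|^2\le4\cos^2\!\Big(\frac{\pi}{2m}\Big)\sum_j\|z_{j+1}-z_j\|^2 .$$

*Proof.* Apply Parseval's identity on $\mathbb Z/2m$. The constant mode contributes to neither side. At frequency $\theta=\pi l/m$ with $1\le l\le2m-1$, we have
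$$|e^{2i\theta}-1|^2=4\cos^2(\theta/2)\,|e^{i\theta}-1|^2,\qquad |\cos(\theta/2)|\le\cos\frac{\pi}{2m}.\qquad∎$$

The main step comes next. A change of labels across a gap produces a polygon, whose size is bounded by Lemma 7. A polygon that involves all $k$ actions would also bridge the gap, by Lemma 6. This is why $c_k$ involves $k-1$ rather than $k$.

**Lemma 8.** *Let $g,\hat g\in\mathcal G_\lambda$ and $\varepsilon\ge0$, with $\Delta>c_k\lambda\gamma+4\varepsilon/(1-\lambda)$. Suppose that for each $(x,a)\in K\times\mathcal A$, some code $b$ satisfies*
$$\|g_a(x)-\hat g_b(x)\|\le\varepsilon.\tag{6}$$
*Then there is a permutation $v$ such that, for all $x\in K$, (6) holds if and only if $b=v(a)$.*

*Proof.* Since $2\varepsilon<\Delta$, no code satisfies (6) for two actions at the same state. There are $k$ actions and $k$ codes, so (6) defines a permutation $b=v_x(a)$ at each $x\in K$. The level sets of $x\mapsto v_x$ are closed.

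Suppose $v_x$ is not constant. A level set and its complement are then nonempty and compact. So there are $x,y\in K$ with $\|x-y\|\le\gamma$ and $v_x\ne v_y$. Take a cycle $(a_1,\dots,a_m)$ of $v_y^{-1}v_x$ with $m\geq2$, so that $v_x(a_i)=v_y(a_{i+1})$ with indices modulo $m$. Put
$$P_i=g_{a_i}(x),\qquad Q_i=g_{a_i}(y),\qquad s=\lambda\gamma+2\varepsilon .$$

Contraction of $g_{a_i}$ gives $\|P_i-Q_i\|\le s$. Contraction of $\hat g_{v_x(a_i)}$, together with (6), gives $\|P_i-Q_{i+1}\|\le s$. The closed polygon $Q_1,P_1,\dots,Q_m,P_m$ thus has sides at most $s$.

Vertices two steps apart are successors of one state under different actions, so they are at least $\Delta$ apart. Lemma 7 yields
$$\Delta\le2s\cos\frac{\pi}{2m}.$$

If $m\le k-1$, then $\Delta\le c_ks\le c_k\lambda\gamma+4\varepsilon$, contrary to the hypothesis.

If $m=k$, the sides $P_iQ_{i+1}$ show that $\Lambda_s$ is connected. By Lemma 6, $\gamma\le s$, and hence $s\le\lambda s+2\varepsilon$. Then $\Delta\le2s\le4\varepsilon/(1-\lambda)$, again contrary to the hypothesis. ∎

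### Proof of Theorem 1

If $K$ is connected, the family in Lemma 5 is constant and the actions are identified. Assume from now on that $K$ is disconnected.

Let $F_n$ be the ring of continuous functions $\phi:K\to\mathbb F_2$ such that $\phi\circ g_w$ is constant on $K$ for every word of length $n$. Then $F_0$ consists of the constants, $F_n\subseteq F_{n+1}$, and
$$\phi\in F_{n+1}\iff\phi\circ g_a\in F_n\ \text{ for all }a.\tag{7}$$
Define $\hat F_n$ in the same way for $\hat g$. Forgetfulness says that these rings exhaust the continuous functions.

If $F_1=F_0$, then (7) gives $F_n=F_0$ for all $n$, and $K$ would be connected. So there is a nonconstant $\chi\in F_1$. Write $\chi\circ g_a\equiv\kappa(a)$. By (3), $\kappa$ is nonconstant.

**Case $k\ge3$.** Two actions have the same value of $\kappa$. Let $\tau$ be their transposition, and apply Lemma 5 to $v_x=\tau^{\chi(x)}$. The resulting pair has zero loss. It does not identify the actions, because both level sets of $\chi$ have positive probability under every $p(\cdot\mid a)$.

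It remains to check that $\hat g$ is forgetful. It preserves $K$, and $\chi\circ\hat g_b\equiv\kappa(b)$. In a rollout with codes $b_0,\dots,b_n$, the true action at step $j\ge1$ is therefore $w_j=\tau^{\kappa(b_{j-1})}(b_j)$, whatever the initial state. Hence $\hat g_{b_0\cdots b_n}=g_w\circ\hat g_{b_0}$ on $K$, and $F_n\subseteq\hat F_{n+1}$.

**Case $k=2$.** We give a direct argument in place of a reduction to [9]. Identify $\mathcal A$ with $\mathbb F_2$ so that $\kappa(a)=a$. By (3), $F_1=\{0,1,\chi,1+\chi\}$. By Lemma 5, any solution has the form $\hat g_b(x)=g_{b+s(x)}(x)$ on $K$, for a continuous $s:K\to\mathbb F_2$.

Suppose $s$ is nonconstant, and let $m\ge1$ be minimal with $s\in\hat F_m$. Since $\chi\circ\hat g_b=b+s$, (7) gives
$$\chi\in\hat F_{m+1}\setminus\hat F_m .$$
The operator
$$L\psi:=\psi\circ g_0+\psi\circ g_1=\psi\circ\hat g_0+\psi\circ\hat g_1$$
maps $F_{i+1}\cap\hat F_{m+1}$ into $F_i\cap\hat F_m$.

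We show by induction that $F_i\cap\hat F_m=F_0$ for all $i$. This is clear for $i=0$. Assume it for $i$, and let $\phi\in F_{i+1}\cap\hat F_m$. Both $\phi\chi$ and $\phi(1+\chi)$ lie in $F_{i+1}\cap\hat F_{m+1}$. Hence
$$L(\phi\chi)=\phi\circ g_1\qquad\text{and}\qquad L(\phi(1+\chi))=\phi\circ g_0$$
are constant, and $\phi\in F_1$. Neither $\chi$ nor $1+\chi$ lies in $\hat F_m$, so $\phi$ is constant. This completes the induction.

Since $g$ is forgetful, $s\in F_i\cap\hat F_m$ for some $i$. Thus $s$ is constant, a contradiction. ∎

### Proof of Theorem 2

**Part 2.** Apply Lemma 5, and then Lemma 8 with $\varepsilon=0$. The bound $\gamma\le D$ is in Lemma 6.

**Part 1.** If $\gamma=0$, Part 2 gives the partition into singletons. If $\gamma>0$, then $\Lambda_{\lambda\gamma}$ is disconnected by Lemma 6. Let $\mathcal P$ be its set of components.

Fix a solution and a code $b$. The block containing $v_x^{-1}(b)$ is a locally constant function of $x$. If it were not constant, it would differ at two states with $\|x-y\|\le\gamma$. But
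$$\|g(x,v_x^{-1}(b))-g(y,v_y^{-1}(b))\|=\|\hat g_b(x)-\hat g_b(y)\|\le\lambda\gamma,$$
so the two actions lie in the same block. Hence the block depends only on $b$.

**Part 3.** Put $m=k-1$ and $s=\rho/c_k\le\lambda$. Let $P_j\in\mathbb R^2$, $j\in\mathbb Z/2m$, be the vertices of a regular polygon with side $s$. Vertices two steps apart are at distance $c_ks=\rho$.

Let $\ell=0$ if $\rho\le1$, and $\ell=1$ otherwise. In the latter case $\lambda>1/2$. Define $K=U\cup V\subseteq\mathbb R^2\times\mathbb R$ by
$$U=\{P_0\}\times[\ell+1,2\ell+1],\qquad V=\bigcup_{j\text{ odd}}\{P_j\}\times[0,\tfrac\ell2]\ \cup\bigcup_{j\text{ even}}\{P_j\}\times[\tfrac\ell2,\ell].$$
For a point $x$ at height $t$, let $h(x)=(t-1)/2$ on $U$ and $h(x)=t/2$ on $V$. For $1\le a\le m$, set
$$g_a(x)=\begin{cases}(P_{2a},h(x))&x\in U\\(P_{2a+1},h(x))&x\in V,\end{cases}\qquad \hat g_a(x)=\begin{cases}(P_{2a},h(x))&x\in U\\(P_{2a-1},h(x))&x\in V.\end{cases}$$
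Finally, set $g_k(x)=\hat g_k(x)=(P_0,h(x)+\ell+1)$.

*The maps are $\lambda$-Lipschitz.* Within $U$ or within $V$, only $h$ varies. It is $\frac12$-Lipschitz there, and it is constant if $\ell=0$. For $x\in U$ and $y\in V$, the heights differ by $1+u$ for some $u\ge0$, with $u=0$ if $\ell=0$. Their images are at distance at most
$$s+u/2\le\lambda(1+u)\le\lambda\|x-y\|.$$
Extend all the maps to a cube containing $K$ by Kirszbraun's theorem.

*The support is $K$.* We have $h(V)=[0,\ell/2]$ and $h(U)=[\ell/2,\ell]$. Hence $\bigcup_{a\le m}g_a(K)=V$ and $g_k(K)=U$. By Hutchinson's theorem, the stationary distribution of the uniform policy has support $K$.

*The three lengths.* The sets $U$ and $V$ are at distance $1$. Every vertex $P_j$ appears at height $\ell/2$, so any two points of $K$ are joined by steps of length at most $1$. Thus $\gamma=1$.

At every state, the first $m$ successors have minimum distance $\rho$, and the last is at least $\ell+1\ge\rho$ away from them. Thus $\Delta=\rho$. If $\ell=0$, the successors of the point of $U$ have a spanning tree with edges at most $1$, so $D=1$ by Lemma 6.

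*The solution is entangled.* With the IDM (5), $\hat g$ has zero loss. A code $b\le m$ stands for the action $b$ on $U$, and for $b-1$ modulo $m$ on $V$. Any identified partition must therefore put $1,\dots,m$ in one block. ∎

### Proof of Theorem 3

**Part 1.** Cut the action sequence into blocks of length $n$. Given the past, each block equals a prescribed word with probability at least $\alpha^n$. By a union bound, all $k^n$ words occur except with probability at most
$$k^n\exp(-\alpha^n\lfloor N/n\rfloor)\le\delta .$$
Assume that they all occur. Any fit as in the statement satisfies
$$\|g(x_t,a_t)-\hat g(x_t,\hat a_t)\|\le\eta+2\eta+\lambda\eta\le4\eta.\tag{8}$$

Let $(x,a)\in K\times\mathcal A$. By (3), $x\in g_w(K)$ for some word $w$ of length $n-1$. The word $wa$ occurs, so for some $t$ we have $x_t\in g_w(K)$ and $a_t=a$. Then
$$\|x-x_t\|\le\lambda^{n-1}R\le e^{-(n-1)/T}R\le\eta,$$
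and (8) gives $\|g(x,a)-\hat g(x,\hat a_t)\|\le6\eta$.

Lemma 8 applies with $\varepsilon=6\eta$, since $4\varepsilon T=24M/25<M$. So $v(a)$ is the only code whose prediction lies within $6\eta$ of $g_a(x)$, for every $x\in K$. Together with (8), this proves both claims.

**Part 2.** Let $\mathcal A=\{-1,+1\}$, $\mu=\lambda^2$ and $r=\sqrt{\lambda^2-\mu^2}/\pi$. Define
$$f_{-1}(z)=-\mu z,\qquad f_{+1}(z)=\mu\max(-z,\,z+2).$$
These maps are $\mu$-Lipschitz, preserve $[-2T,2T]$, and coincide for $z\le-1$. Let $\theta(z)$ equal $\pi$ for $z\le-2$ and $0$ for $z\ge-1$, and be affine in between.

On the cube $[-2T,2T]^3\subseteq\mathbb R\times\mathbb C$, define two environments by
$$g^{(j)}_a(z,\zeta)=\big(f_a(z),\ a\,r\,e^{ij\theta(z)}\big),\qquad j\in\{0,1\}.$$
Both lie in $\mathcal G_\lambda$, since $\mu^2+\pi^2r^2=\lambda^2$. Both have $M=\Delta\ge2r$ and $R=O(T)$. Hence $R/M=O(T^{3/2})$, which is at most $T^2$ for large $T$.

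*A coupling.* Let $(a_t)_{t\in\mathbb Z}$ be independent uniform actions. By contraction they drive a unique bounded trajectory of environment 0, which is its stationary video. Write $z_t$ for the first coordinate.

Put $a'_t=-a_t$ if $z_t\le-2$, and $a'_t=a_t$ otherwise. Since $z_t$ depends only on earlier actions, the $a'_t$ are again independent and uniform. Drive environment 1 with them.

The maps $f_{\pm1}$ coincide wherever the action is flipped, so the first coordinate is again $z_t$. Moreover, $a'_te^{i\theta(z_t)}=a_t$ unless $-2<z_t<-1$. The two videos therefore have the same frame at time $t+1$ whenever $|z_t|\ge2$.

*Small values of $|z_t|$ are rare.* We always have $|f_a(z)|\ge\mu|z|$. Since $f_{+1}\ge0$, we also have
$$f_{+1}(f_{+1}(z))\ge\mu^2|z|+2\mu .$$
Let $J$ be the largest integer with $\mu^{2J}\ge T^{-1/2}$. Then $J\sim\frac18T\log T$ as $T\to\infty$.

Group the $2J$ actions before time $t$ into consecutive pairs, and let $B\sim\mathrm{Bin}(J,1/4)$ count the pairs $(+1,+1)$. Iterating the two inequalities gives
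$$|z_t|\ge2\mu^{2J}B\ge2B/\sqrt T .$$
For large $T$ we have $J/8\ge\sqrt T$. Hoeffding's inequality [7] then gives
$$\Pr[|z_t|<2]\le\Pr[B<J/8]\le e^{-J/32}.$$
The two videos of length $N$ thus differ with probability at most $(N+1)e^{-J/32}$. This tends to zero, because $J/32\sim T\log T/256$.

*The labels conflict.* We have $z_{t+1}<0$ exactly when $z_t>0$ and $a_t=-1$. By stationarity, $\Pr[z_t<0]=\frac12\Pr[z_t>0]$. Together with the previous bound, this gives
$$\Pr[a'_t\ne a_t]=\Pr[z_t\le-2]=\tfrac13+o(1).$$
For any two permutations $v_0,v_1$, it follows that $v_0(a_t)\neq v_1(a_t')$ with probability at least $\frac13-o(1)$.

A coupled transition is identical in the two environments with probability $1-o(1)$. So the errors $e_0,e_1$ of any fixed IDM satisfy $e_0+e_1\ge\frac13-o(1)\ge\frac27$ for large $T$, uniformly over IDMs.

Run the procedure on the coupled videos with the same internal randomness. For large $T$, it returns the same IDM with probability at least $2/3$, and in that case $\max(e_0,e_1)\ge1/7$. Hence $\Pr[e_j\ge1/7]\ge1/3$ for some $j$. ∎

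### Proof of Proposition 4

The IDM (5) does not require exploration. So the ground truth has zero loss, with any spare codes left unused. Every solution therefore satisfies $x'=g(x,a)=\hat g(x,\hat a)$ almost surely.

Work in the Hilbert space of square-integrable random vectors. Put $Z=x'-\mathbb Ex'\neq0$, $Y=\mathbb E[Z\mid a]$ and $\hat Y=\mathbb E[Z\mid\hat a]$. Conditional expectation is the best predictor, so by contraction and stationarity,
$$\mathbb E\|Z-Y\|^2\le\mathbb E\|g(x,a)-g(\mathbb Ex,a)\|^2\le\lambda^2\,\mathbb E\|x-\mathbb Ex\|^2=\lambda^2\,\mathbb E\|Z\|^2 .$$
The angle between $Z$ and its projection $Y$ is thus at most $\arcsin\lambda$. The same holds for $\hat Y$. Hence the angle between $Y$ and $\hat Y$ has cosine at least $\cos(2\arcsin\lambda)=1-2\lambda^2>0$. By Cauchy–Schwarz, some coordinate pair $(Y_i,\hat Y_i)$ has at least this correlation.

For the last claim, let $p$ be uniform on the nine points $(e_i,e_j)\in[0,1]^3\times[0,1]^3$, where the standard basis is indexed by $\mathbb F_3$. The expert plays $a=i+j$, and the next state is $(e_{i+j},e_{i-j})$. This permutes the nine points, so $p$ is stationary.

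The three states with a given value of $a$ are at mutual distance $2$. Their successors share the first block $e_a$ and are at mutual distance $\sqrt2$. Keep the first block constant and extend the second by Kirszbraun's theorem. This gives $g\in\mathcal G_{1/\sqrt2}$ satisfying Assumption 1.

Exchanging the roles of the two blocks gives $\hat g\in\mathcal G_{1/\sqrt2}$ for the code $\hat a=i-j$. With the IDM (5) it has zero loss, and $i-j$ is independent of $i+j$. ∎
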